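# The Exact Order of the Monge-like Discretization for Multi-Marginal Optimal Transport Problems with Coulomb Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a mesh with $K$ elements, the optimal transport problem for $N$ electrons becomes a linear program with $K^N$ unknowns. The Monge-like model of Hu, Chen and Liu keeps only $(N-1)K^2$ unknowns, but it rests on an ansatz that is now known to fail in general. We prove that the model is nevertheless as accurate as the full linear program, up to a factor independent of both $N$ and $K$. For densities bounded above and below in dimension $d\in\{2,3\}$, on quasi-uniform meshes of equal mass, both discretizations have energy error of exact order $N^{1+1/d}(N/K)^{2/d}$ for all $K\ge N\ge2$. The discrete solutions also recover the gradient of the Kantorovich potential to first order in the mesh size. The proofs require neither optimal maps nor smoothness of the density.

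## 1. Introduction

This paper determines how much accuracy is lost when the multi-marginal optimal transport (MMOT) problem with Coulomb cost is replaced by the Monge-like model of Hu, Chen and Liu [13]. Let $d\in\{2,3\}$ and $N\ge 2$. Let $\rho$ be a density of mass $N$ on a bounded set $\Omega\subset\mathbb R^d$, and put $\mu=\rho/N$. A *plan* is a probability measure on $\Omega^N$ whose marginals all equal $\mu$. The energy of strictly correlated electrons [23] is

$$
E:=\min_{\gamma\text{ plan}}\int c\,d\gamma,\qquad c(x):=\sum_{i<j}g(x_i-x_j),\qquad g(z):=\frac1{|z|}. \tag{1.1}
$$

Partition $\Omega$ into Borel elements $e_1,\dots,e_K$ of equal mass, and set

$$
\mu_a:=K\mu|_{e_a},\qquad c_{ab}:=\iint g(z-w)\,d\mu_a(z)\,d\mu_b(w).
$$

The direct discretization of (1.1) admits all plans that are mixtures of the products $\mu_{a_1}\otimes\cdots\otimes\mu_{a_N}$. It is a linear program with $K^N$ unknowns, whose value we denote by $E_K^{\rm LP}$.

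The Monge-like ansatz admits only the plans

$$
\gamma_P:=\frac1K\sum_{k=1}^K\ \bigotimes_{i=1}^N\Big(\sum_{a=1}^K P_i(k,a)\,\mu_a\Big), \tag{1.2}
$$

where $P_1$ is the identity matrix, and it forbids two electrons to share an element. This gives a mathematical program with generalized complementarity constraints (MPGCC):

$$
\begin{aligned}
E_K:=\min_P\quad& f(P):=\frac1K\sum_{i<j}\sum_{k,a,b}P_i(k,a)P_j(k,b)\,c_{ab}\\
\text{s.t.}\quad& P_1=I,\quad P_2,\dots,P_N\text{ doubly stochastic},\quad \langle P_i,P_j\rangle=0\ \ (i\ne j).
\end{aligned}\tag{1.3}
$$

It is feasible exactly when $K\ge N$. Since $f(P)=\int c\,d\gamma_P$, we have $E\le E_K^{\rm LP}\le E_K$.

If $\rho$ is constant on each element, the substitution $P_i=X_i\,\mathrm{Diag}(|e_1|,\dots,|e_K|)$ identifies (1.3) with problem (1.8) of [13], with the objective divided by $N$. For other densities, the problem of [13] is (1.3) for the elementwise average of $\rho$.

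The following assumption is in force throughout.

**Assumption 1.1 (Domain, Density and Mesh).** Put $h:=K^{-1/d}$. There is $\Lambda\ge1$ such that

1. $\Omega=\Psi([0,1)^d)$ for a $\Lambda$-bi-Lipschitz map $\Psi$;
2. $\Lambda^{-1}\le\mu\le\Lambda$ on $\Omega$;
3. $\mu(e_a)=1/K$ and $\operatorname{diam}e_a\le\Lambda h$ for every $a$.

### 1.1. Approximation Background

In one dimension, (1.1) is solved by explicit transport maps [6]. In any dimension the infimum over maps equals $E$ [7], but this gives no rate on a prescribed mesh. A recent counterexample [21] shows that the infimum need not be attained when $N=3$ and $d\ge2$.

On finite state spaces, permutations can miss the minimum of the linear program [9, 11]. Friesecke and Vögler [12] restore exactness with an enlarged sparse ansatz in which the weights are also unknown. Moment relaxations [1, 8] and particle methods [4] instead let the support points move. The work [14, 15] on the Monge-like model itself addresses solvers and exact penalization.

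For a fixed number of marginals and a smooth cost, second-order bounds for block approximations of optimal plans appear in the analysis of entropic regularization [5, 20]. Those approximations are not of the form (1.2), and the estimates are not uniform in $N$. The appendix of [13] contains a formal first-order consistency calculation. We know of no previous proof of a convergence rate for $E_K$ in dimension two or three, even for $N=3$.

### 1.2. Contributions

Define

$$
\varepsilon:=N^{1+3/d}h^2=N^{1+1/d}\Big(\frac NK\Big)^{2/d}. \tag{1.4}
$$

(1) *The error of the Monge-like model has exact order $\varepsilon$ for all $K\ge N\ge2$* (Theorem 3.1).

In three dimensions the relative error is therefore of order $K^{-2/3}$, whatever the number of electrons. The factor $N^{1+1/d}$ is the Lieb–Oxford scale of the exchange-correlation energy. To resolve this scale to a small relative accuracy $\tau$, it is necessary and sufficient to use of order $\tau^{-d/2}$ elements per electron.

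(2) *The model is quasi-optimal.*

The lower bound also holds for the linear program. Thus $E_K-E\le C(E_K^{\rm LP}-E)$, with $C$ depending only on $\Lambda$.

(3) *The discrete solutions determine the force field* (Theorem 3.3).

Their Coulomb forces approximate the gradient of the Kantorovich potential to first order in $h$, whether or not the discrete transport maps converge.

### 1.3. Further Remarks

**Scope.** The results concern the global minimum of (1.3) and feasible points of nearly minimal energy. They do not assert that a particular solver finds such points. Densities without a positive lower bound are not covered.

**Borrowed ideas.** The selection step combines the rounding method of Beck and Fiala [2] with Laczkovich's passage from discrepancy bounds to bounded matchings [16]. The representation of the Kantorovich potential by a positive dual charge of mass at most $N-1$ is due to Lelotte [17]. The use of integrated second derivatives of a potential follows [5, 20].

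We also use several classical electrostatic arguments: Onsager's smearing of charges, as in [19]; the decomposition of Fefferman and de la Llave [10]; a spherical averaging argument related to Lieb's separation argument, for which see [22]; and the multiplier from Lieb's ionization bound [18]. We prove the versions needed here.

### 1.4. Outline

Section 2 turns an optimal plan into a feasible point of (1.3). Section 3 states the error estimates, and Section 4 concludes. Appendix A contains preliminaries on the dual problem, Appendix B the auxiliary lemmas, and Appendix C the proofs of the main results.

### 1.5. Notations

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\Lambda$. The same dependence is understood for constants $C,C_0,C_1,\dots$ and for $O(\cdot)$.

We regard $\mathbb R^2$ as a plane in $\mathbb R^3$. The ball $B(z,s)$ and its boundary sphere are always three-dimensional. Derivatives and $L^p$ norms refer to $\mathbb R^d$. We put
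$$D(\alpha,\beta):=\iint g(z-w)\,d\alpha(z)\,d\beta(w),\qquad D(\alpha):=D(\alpha,\alpha).$$
For a finite set $Y$, let $\varphi_Y:=\sum_{y\in Y}g(\cdot-y)$.

A *cube* $Q$ of side $s_Q$ is the image under $\Psi$ of a half-open dyadic subcube of $[0,1)^d$ of side $s_Q$. Thus $\mu(Q)\gtrsim s_Q^d$ and $\operatorname{diam}Q\lesssim s_Q$. We fix a point $p_a$ in each element $e_a$.

## 2. A Rounding Approach for (1.3)

Let $\gamma$ be an optimal plan. Lemma A.1 provides a bounded Lipschitz potential $u$ on $\mathbb R^3$ such that

$$
G(x):=c(x)-\sum_{i=1}^Nu(x_i)\ge0\quad\text{on }(\mathbb R^3)^N,\qquad \int u\,d\rho=E. \tag{2.1}
$$

A zero of $G$ is called a *contact configuration*. The plan $\gamma$ is concentrated on these, and the excess energy of any plan is its integral of $G$. We therefore construct a feasible point by moving the electrons of $K$ contact configurations over short distances.

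> **Framework 2.1 (Rounding an optimal plan).**
>
> 1. Select contact configurations $x^1,\dots,x^K$. Assign each electron $x_i^k$ to a nearby element $a(k,i)$, using every element exactly $N$ times.
> 2. Group the elements into blocks. Within each block, randomly change the assignment to $b(k,i)$, so that no configuration uses an element twice.
> 3. Split the assignment $b$ into $N$ permutations, and return their matrices $P_1,\dots,P_N$.

### 2.1. Selection of Configurations

The first step moves each electron by $O(h)$, with a constant independent of $N$.

**Lemma 2.2 (Selection).** Let $\theta\ge0$ be a Borel function with $\int\theta\,d\rho<\infty$. There are contact configurations $x^1,\dots,x^K\in\Omega^N$ and an assignment $a(k,i)$, taking each value in $\{1,\dots,K\}$ exactly $N$ times, such that

$$
\sup_{y\in e_{a(k,i)}}|y-x_i^k|\le C_0h,\qquad \frac1K\sum_{k,i}\theta(x_i^k)\le\int\theta\,d\rho .
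$$

The constant $C_0$ does not depend on $\theta$.

*Proof.* Let $M$ be a large constant. Let $J\ge0$ be the largest integer with $2^{-J}\ge Mh$, or $J=0$ if there is none. Write $\omega_x$ for the empirical probability measure of a configuration $x$, and put $\Theta(x)=\sum_i\theta(x_i)$.

The mean of an integrable vector-valued function lies in the convex hull of its values on any set of full measure. Hence there are finitely many contact configurations $x^\alpha$ and weights $z_\alpha>0$ with

$$
\sum_\alpha z_\alpha=K,\qquad\sum_\alpha z_\alpha\Theta(x^\alpha)=K\int\theta\,d\rho,\qquad \sum_\alpha z_\alpha\omega_{x^\alpha}(Q)=K\mu(Q)
$$

for all cubes of side at least $2^{-J}$.

*Rounding the weights.* For a cube of side $2^{-j}$ with $1\le j\le J$, put
$$A_{Q\alpha}=\tfrac14\,2^{-(J-j)/2}\,\omega_{x^\alpha}(Q).$$
Every column of $A$ has sum at most one.

Let $F$ be the set of indices with nonintegral weight. If $F$ is nonempty, then $|F|\ge2$. Fewer than $|F|/2$ rows satisfy $\sum_{\alpha\in F}A_{Q\alpha}>2$. Some nonzero direction supported on $F$ therefore preserves these rows of $Az$ and also $\sum z_\alpha$. Choose its sign so that $\sum z_\alpha\Theta(x^\alpha)$ does not increase. Move until another weight first becomes an integer, and repeat.

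Each weight stays between its original floor and ceiling. Once a row is no longer preserved, its total subsequent change is at most $2$. We obtain $K$ configurations, counted with multiplicity, that satisfy the required bound on $\theta$. Moreover, $\omega:=K^{-1}\sum_k\omega_{x^k}$ satisfies

$$
|\omega(Q)-\mu(Q)|\le \frac8K\,2^{(J-j)/2}\qquad(s_Q=2^{-j},\ j\le J). \tag{2.2}
$$

*Matching.* Let $U$ be a union of cubes of side $2^{-J}$. Let $p$ be the number of faces separating such a cube in $U$ from one in $\Omega\setminus U$. On $[0,1)^d$, let $v_j$ be the average of $\mathbf 1_{\Psi^{-1}(U)}$ over the dyadic cubes of side $2^{-j}$. The $L^1$ Poincaré inequality on the cubes of side $2^{1-j}$ gives

$$
\|v_j-v_{j-1}\|_1\le\|v_J-v_{j-1}\|_1\lesssim 2^{-j}\,p\,2^{-J(d-1)}.
$$

The absolute values of $v_j-v_{j-1}$ on the cubes of side $2^{-j}$ thus sum to $O(p\,2^{-(J-j)(d-1)})$. By telescoping and (2.2),

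$$
|\omega(U)-\mu(U)|\lesssim\frac pK\sum_{j\le J}2^{(J-j)(3/2-d)}\lesssim \frac pK .
$$

Let $U^+$ consist of $U$ and all cubes of side $2^{-J}$ sharing a face with it. Then $\mu(U^+\setminus U)\gtrsim pM^d/K$. For $M$ large, we conclude that $\omega(U)\le\mu(U^+)$.

Now take any set of electrons $(k,i)$, and let $U$ be the union of the cubes of side $2^{-J}$ containing them. Their number is at most $NK\omega(U)\le NK\mu(U^+)$, which is at most $N$ times the number of elements meeting $U^+$. Each such element lies entirely within $C_0h$ of one of these electrons. Hall's theorem matches the $NK$ electrons to $N$ copies of each element. ∎

### 2.2. Enforcing Complementarity

For a cube $Q$, define its *block* $I(Q):=\{a:p_a\in Q\}$. If $s_Q\ge C_1h$ with $C_1$ large, then $Q$ contains every element that meets the image of the concentric subcube of half the side. Consequently

$$
|I(Q)|\ge\kappa Ks_Q^d,\qquad \kappa=\kappa(\Lambda)>0. \tag{2.3}
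$$

Enlarge $C_1$ so that $\kappa C_1^d\ge2^{d+1}$. Let $s_0$ be the power of two in $[C_1h,2C_1h)$. In this subsection we consider only cubes of side at least $s_0$.

Let $Q^*$ be the closed $(C_0+\Lambda)h$-neighbourhood of $Q$ in $\Omega$. Choose $C_2$ such that
$$t_Q:=C_2s_Q\ge\operatorname{diam}Q^*.$$
Call $Q$ *crowded* if some selected configuration has more than $2^{-d}\kappa Ks_Q^d$ electrons in $Q^*$.

Assume $K\ge C_3N$, where $C_3$ is large enough that $s_0\le1$ and $\Omega$ is not crowded. Let $\mathcal Q$ consist of the maximal crowded cubes and the cubes of side $s_0$ contained in no crowded cube. These partition $\Omega$. For each $Q\in\mathcal Q$, either $Q$ or its parent is not crowded. By (2.3), every selected configuration has at most $|I(Q)|$ electrons in $Q^*$.

Step 2 of Framework 2.1 is performed independently for each $Q\in\mathcal Q$. Order $I(Q)$ uniformly at random. List the $N|I(Q)|$ pairs $(k,i)$ with $a(k,i)\in I(Q)$ by increasing $k$, and deal them cyclically to the elements of $I(Q)$. This defines $b(k,i)$. For the analysis, given $b$, draw independent points $y_i^k$ with laws $\mu_{b(k,i)}$.

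**Lemma 2.3 (Feasibility).** Framework 2.1 returns permutation matrices that are feasible for (1.3), and

$$
\mathbb E f(P)-E=\frac1K\sum_k\mathbb E\,G(y^k). \tag{2.4}
$$

If $a(k,i)\in I(Q)$ with $Q\in\mathcal Q$, then $x_i^k\in Q^*$ and $|y_i^k-x_i^k|\le t_Q$. Moreover, for each $j\ne i$, the conditional law of $y_i^k$ given $y_j^k$ has density $O(t_Q^{-d})$.

*Proof.* Both $x_i^k$ and the elements of the block lie in $Q^*$, which gives the distance bound. Each $k$ occupies at most $|I(Q)|$ consecutive places in the list, so its electrons receive distinct elements. Each element receives $N$ electrons.

The bipartite graph joining $k$ to the elements $b(k,i)$ is therefore simple and $N$-regular. By König's theorem it is a disjoint union of $N$ perfect matchings. Relabel the configurations so that the first matching is the identity. The resulting matrices are feasible. By symmetry of the cost,
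$$f(P)=\frac1K\sum_k\sum_{i<j}c_{b(k,i)\,b(k,j)}.$$
Since $K^{-1}\sum_{k,i}\mu_{b(k,i)}=\rho$, identity (2.4) follows from (2.1).

Finally, given $b(k,j)$ and $y_j^k$, the index $b(k,i)$ is uniform on $I(Q)\setminus\{b(k,j)\}$. The conditional density of $y_i^k$ is thus at most $\Lambda K/(|I(Q)|-1)\lesssim t_Q^{-d}$. ∎

## 3. Convergence Analysis

Recall the quantity $\varepsilon$ from (1.4).

**Theorem 3.1 (Exact Order of the Energy Error).** Under Assumption 1.1, there is $C=C(\Lambda)$ such that, for all $K\ge N\ge2$,

$$
C^{-1}\varepsilon\ \le\ E_K^{\rm LP}-E\ \le\ E_K-E\ \le\ C\varepsilon .
$$

The upper bound is achieved by a feasible point consisting of permutation matrices.

Replacing the density by its elementwise averages, as in [13], preserves the upper bound for Lipschitz densities.

**Corollary 3.2 (Averaged Densities).** Suppose also that $\mu$ is Lipschitz on $\Omega$. Let $\bar E_K$ be the optimal value of [13, (1.8)], divided by $N$. Then
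$$|\bar E_K-E|\lesssim(1+\operatorname{Lip}\mu)\,\varepsilon .$$

For $d=2$ and fixed $N$, this rate is $K^{-1}$. It is consistent with the two planar experiments in [13], where successive energy differences shrink by factors between about $3.3$ and $4.2$ when $K$ is quadrupled.

Applications also require the potential $u$. When optimal maps exist, $\nabla u$ is obtained by summing the Coulomb forces along them [23]. The same procedure remains valid approximately without optimal maps. Define

$$
F_i(y):=\sum_{j:\ |y_i-y_j|>h}\nabla g(y_i-y_j).
$$

**Theorem 3.3 (Convergence of Forces).** If a plan $\pi$ has energy $E+\delta$, then

$$
\int\frac1N\sum_{i=1}^N|F_i(y)-\nabla u(y_i)|\,d\pi(y)\ \lesssim\ \frac{\varepsilon+\delta}{Nh}.
$$

In particular, if $P$ solves (1.3) and $\pi=\gamma_P$, the left-hand side is $O\big(N^{2/d}(N/K)^{1/d}\big)$.

Here $N^{2/d}$ is the force between two electrons at the mean spacing $N^{-1/d}$. On this scale, too, the accuracy depends only on the number of elements per electron.

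## 4. Conclusions

Under Assumption 1.1, reducing the number of unknowns from $K^N$ to $(N-1)K^2$ increases the discretization error by at most a constant factor. The Monge-like model has second-order energies and first-order forces, with explicit dependence on $N$. Its justification is therefore independent of the existence of Monge solutions. Densities with decaying tails, which require graded meshes, are a natural next case.

## Appendix A. Preliminaries

We use the following duality theorem of Buttazzo, Champion and De Pascale [3, Theorems 2.6, 3.4 and 3.6]. For a nonatomic probability measure $\mu$ on $\mathbb R^3$, there is a bounded Lipschitz function $u_0$ on $\mathbb R^3$ with $\sum_iu_0(x_i)\le c(x)$ everywhere and $N\int u_0\,d\mu=E$. This covers both of our dimensions.

Given a potential $u$, call a finite set $Y\not\ni z$ a *touching set at $z$* if

$$
G_{z,Y}(w):=\varphi_Y(w)-\varphi_Y(z)-u(w)+u(z)\ge0\qquad\text{for all }w\in\mathbb R^3 .
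$$

If $x$ is a contact configuration, then $\{x_j:j\ne i\}$ is a touching set at $x_i$. We write $G_i$ for the corresponding function. It is $G$ with only the $i$-th electron moved.

**Lemma A.1 (Dual Charge; cf. [17]).** There is a bounded Lipschitz function $u$ that satisfies (2.1) and has a touching set at every point of $\mathbb R^3$. These sets can be chosen at distance at least $\alpha>0$ from their points, where $\alpha$ may depend on $N$ and $\rho$. Moreover,
$$u=\lambda+g*\nu$$
for a constant $\lambda$ and a positive measure $\nu$ on $\mathbb R^3$ of mass at most $N-1$.

*Proof.* Consider all functions $v\ge u_0$ with $\sum_iv(x_i)\le c(x)$ everywhere. Sending $N-1$ points separately to infinity shows that $v\le(N-1)\|u_0\|_\infty$. Zorn's lemma gives a maximal such function $u$. Since $c=\infty$ when two points coincide, maximality under changes at a single point implies

$$
u(z)=\inf_{y_2,\dots,y_N}\Big\{c(z,y_2,\dots,y_N)-\sum_{j\ge2}u(y_j)\Big\}. \tag{A.1}
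$$

Along a minimizing sequence we may assume $c\le N\|u\|_\infty+1=:\alpha^{-1}$, so all distances are at least $\alpha$. Pass to a subsequence along which each point converges or escapes to infinity. The finite limits form a touching set at $z$.

The touching inequality, applied at each of two nearby points, shows that $u$ is Lipschitz. Since $u\ge u_0$, (2.1) follows. Averaging the touching inequality over spheres centred at $z$ shows that $u$ is superharmonic. The Riesz decomposition and Liouville's theorem give $u=\lambda+g*\nu$ with $\lambda=\inf u$.

To bound the mass, let $e$ be the infimum of
$$\sum_{2\le i<j}g(y_i-y_j)-\sum_{j\ge2}u(y_j).$$
By (A.1), $\lambda\ge e$. Insert a minimizing sequence for $e$ into (A.1), and pass to a subsequence as above. This gives $u\le e+\varphi_Y$ with $|Y|\le N-1$, hence $g*\nu\le\varphi_Y$. Averaging over $\partial B(0,R)$ yields $\nu(B(0,R))\le N-1$ for every $R$. ∎

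For $s>0$, let $L_s(z)$ be $u(z)$ minus the mean of $u$ over $\partial B(z,s)$. Newton's theorem gives

$$
L_s(z)=\int\Big(\frac1{|z-w|}-\frac1s\Big)_+d\nu(w)=\int_0^s\frac{\nu(B(z,\tau))}{\tau^2}\,d\tau,\qquad \|L_s\|_{L^1(\mathbb R^d)}\lesssim Ns^{d-1}. \tag{A.2}
$$

Averaging $G_{z,Y}\ge0$ over the same sphere shows that every touching set at $z$ satisfies

$$
\sum_{y\in Y}\Big(\frac1{|z-y|}-\frac1s\Big)_+\le L_s(z). \tag{A.3}
$$

## Appendix B. Auxiliary Lemmas

The proofs use four ingredients:

- a bound on the dual charge at all scales (Lemma B.1);
- integrated bounds on short-range interactions and on $u$ (Lemma B.2);
- a bound on clusters in contact configurations (Lemma B.3);
- an estimate for moving all electrons simultaneously (Lemma B.4).

**Lemma B.1.** There are nonnegative functions $M_s$ on $\mathbb R^d$, nondecreasing in $s$, such that $L_s\le M_s+CNs^{d-1}$ and

$$
S(z):=\int_0^\infty s^{-d}M_s(z)^2\,ds\quad\text{satisfies}\quad\int_{\mathbb R^d}S\lesssim N^{1+1/d}.
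$$

In particular, for $z\in\mathbb R^d$,

$$
L_s(z)\lesssim Ns^{d-1}+\big(s^{d-1}S(z)\big)^{1/2}. \tag{B.1}
$$

*Proof.* We first show that

$$
D(\nu-\rho)\le D(\rho)-2E\lesssim N^{1+1/d}. \tag{B.2}
$$

Let $x$ be a contact configuration. The function $\sum_{j\ne i}g(\cdot-x_j)-g*\nu$ attains its minimum $R_i$ at $x_i$. Its behaviour at infinity gives $R_i\le0$. Integrating it against $\nu$, we obtain

$$
NR_i\le\nu(\mathbb R^3)R_i\le\sum_{j=1}^Ng*\nu(x_j)-D(\nu).
$$

Average over $i$, use $\sum_iR_i=2c(x)-\sum_ig*\nu(x_i)$, and integrate against $\gamma$. The result is $2E\le2D(\rho,\nu)-D(\nu)$, which is the first inequality in (B.2).

For the second, smear each electron uniformly over a sphere of radius $\ell=N^{-1/d}$, and call the resulting charge $\beta_x$. Newton's theorem and the positivity of $D$ give
$$2c(x)\ge D(\beta_x)-N/\ell\ge2D(\beta_x,\rho)-D(\rho)-N/\ell.$$
Integration against $\gamma$ yields

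$$
D(\rho)-2E\le \frac N\ell+2\iint\Big(\frac1{|z-w|}-\frac1\ell\Big)_+d\rho\,d\rho\lesssim \frac N\ell+N^2\ell^{d-1},
$$

which proves (B.2).

Now put $\sigma=\nu-\rho$. Choose $A\lesssim1$ such that $\rho(B(w,2\tau))\le AN\tau^d$ for all $w$ and $\tau$. Define

$$
m_\tau(z):=\big(\nu(B(z,\tau))-AN\tau^d\big)_+,\qquad M_s(z):=\int_0^s m_\tau(z)\,\tau^{-2}\,d\tau .
$$

By (A.2), $L_s\le M_s+ANs^{d-1}$. For every $w\in B(z,\tau)$ we have $m_\tau(z)\le|\sigma(B(w,2\tau))|$. Squaring, averaging in $w$ and integrating in $z$ gives

$$
\int_{\mathbb R^d}m_\tau^2\lesssim\tau^{d-3}\int_{\mathbb R^3}\sigma(B(w,2\tau))^2\,dw .
$$

By scaling and symmetry, $\int_0^\infty\tau^{-5}|B(z,2\tau)\cap B(z',2\tau)|\,d\tau$ is a finite constant multiple of $g(z-z')$. Hardy's inequality therefore gives

$$
\int_{\mathbb R^d}S\lesssim\int_0^\infty\tau^{-d-2}\int_{\mathbb R^d}m_\tau^2\,dz\,d\tau\lesssim\int_0^\infty\tau^{-5}\int_{\mathbb R^3}\sigma(B(w,2\tau))^2\,dw\,d\tau\lesssim D(\sigma).
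$$

Finally, monotonicity gives $s^{1-d}M_s^2\lesssim\int_s^{2s}\tau^{-d}M_\tau^2\,d\tau$, and (B.1) follows. ∎

Put $L_s^*:=L_s\mathbf 1_{\{sL_s\ge1/4\}}$, and define

$$
k_t(z):=\min\Big\{\frac1{|z|},\frac{t^d}{|z|^{d+1}}\Big\},\qquad W_t:=\sum_{s\in\{2t,4t,8t,\dots\}}\Big(\frac ts\Big)^dL_s^* .
$$

Every touching set $Y$ at $z$ satisfies

$$
\sum_{y\in Y}k_t(z-y)\lesssim W_t(z). \tag{B.3}
$$

Indeed, by (A.3), the sum of $g(z-y)$ over the points with $|z-y|\le s/2$ is at most $2L_s(z)$. If there is such a point, then $sL_s(z)\ge1$, so the sum is at most $2L_s^*(z)$. Summing over dyadic shells gives (B.3).

**Lemma B.2.** Let $U\subset\mathbb R^d$ be a ball of radius $O(1)$, and let $0<t\lesssim1$. Let $\eta$ be a radial probability density on $\mathbb R^d$ supported in $\{|z|\le t\}$. Then

$$
\|W_t\|_{L^1(\mathbb R^d)}+\|u-\eta*u\|_{L^1(U)}+t\|\nabla(u-\eta*u)\|_{L^1(U)}\lesssim N^{3/d}t^2 .
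$$

If $d=2$, the Hessian of $u|_{\mathbb R^2}$ is a measure, and $|\nabla^2u|(U)\lesssim N^{3/2}$.

*Proof.* For $d=3$, the bound on $W_t$ follows by summing (A.2).

For $d=2$, let $\ell$ be a sufficiently small constant multiple of $N^{-1/2}$. If $s\le\ell$ and $sL_s\ge1/4$, Lemma B.1 gives $M_s\ge L_s/2\ge1/(8s)$. Hence $L_s^*\le16sM_s^2$ for $s\le\ell$, and these scales contribute $O(t^2S)$ to $W_t$. By (A.2), the scales $s>\ell$ contribute $O(t^2N/\ell)$ to its integral. Thus $\|W_t\|_1\lesssim N^{3/2}t^2$.

Still for $d=2$, take $v\in\mathbb R^2$ with $0<|v|<\min\{1,\alpha/2\}$. The touching inequality, Taylor's formula and (B.3) give

$$
u(z+v)+u(z-v)-2u(z)\le C\,W_{|v|}(z).
$$

Let $0\le\chi\le1$ be a smooth cutoff equal to one on $U$ and supported in its unit neighbourhood. Moving the second difference onto $\chi$ and using $u-\lambda=g*\nu$, we see that the integral of the left-hand side against $\chi$ is $O(N|v|^2)$. Together with the pointwise upper bound, this shows that its $L^1(U)$ norm is $O(N^{3/2}|v|^2)$. Letting $v\to0$ and polarizing proves the Hessian bound.

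In both dimensions we now know that $|\Delta u|$ has mass $O(N^{3/d})$ on balls of radius $O(1)$; for $d=3$ this is because $-\Delta u=4\pi\nu$. Let $\psi$ be the radial function supported in $\{|z|\le t\}$ whose Laplacian is $\eta$ minus the Dirac mass at zero. Gauss's theorem gives $\|\nabla\psi\|_1\le t$, and hence $\|\psi\|_1\lesssim t^2$. The remaining estimates follow from $\eta*u-u=\psi*\Delta u$. ∎

**Lemma B.3.** Let $z\in\mathbb R^3$ and $s>0$, and put $L=L_{4s}(z)$.

1. If $Y$ is a touching set at $z$ and $Y'=Y\cap B(z,2s)$, then $|Y'|\le4sL$, and $G_{z,Y}\le6L+\varphi_{Y'}$ on $\overline B(z,s)$.
2. Every contact configuration has at most $1+120sL$ electrons in $\overline B(z,s)$.

*Proof.* (1) The bound on $|Y'|$ follows from (A.3). Let $g_B$ be the Green function of $B=B(z,2s)$, normalized to have singularity $g$, and put $V=\int_Bg_B(\cdot,w)\,d\nu(w)$. In $B$,

$$
G_{z,Y}=H+\sum_{y\in Y'}g_B(\cdot,y)-V, \tag{B.4}
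$$

where $H\ge0$ is the Poisson integral of $G_{z,Y}$. Evaluating at $z$ gives $H(z)\le V(z)=L_{2s}(z)\le L$. Harnack's inequality then gives $H\le6L$ on $\overline B(z,s)$. Consequently

$$
G_{z,Y}+V\le6L+\varphi_{Y'}\qquad\text{on }\overline B(z,s). \tag{B.5}
$$

Both terms on the left are nonnegative, so (1) follows.

(2) Fix a touching set at $z$, and write $\varphi=\varphi_{Y'}$ and $m=|Y'|$. Suppose that a contact configuration $x$ has $n>1+120sL$ electrons in $\overline B(z,s)$. For each of them, let $T_i$ be the sum of $g(x_i-x_j)$ over the other $n-1$. Then
$$T_i\ge\frac{n-1}{2s}>60L.$$

Decomposing $G_i$ in $B$ as in (B.4) and evaluating at $x_i$ gives
$$\sum_{j\ne i,\ x_j\in B}g_B(x_i,x_j)\le V(x_i).$$
The explicit Green function of a ball satisfies $g_B(w,w')\ge g(w-w')/5$ for $w,w'\in\overline B(z,s)$. By (B.5), $T_i/5\le6L+\varphi(x_i)$. Hence $T_i<10\varphi(x_i)$, and in particular $m\ge1$.

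Discard the at most $m$ electrons that lie in $Y'$, leaving $n'\ge n-m$. For the remaining ones put $p_{iy}=g(x_i-y)/\varphi(x_i)$, so that $\sum_{y\in Y'}p_{iy}=1$. The triangle inequality gives
$$\big(\varphi(x_i)+\varphi(x_j)\big)\,g(x_i-x_j)\ge\sum_{y\in Y'}g(x_i-y)\,g(x_j-y).$$
Summing over the remaining electrons and using the Cauchy–Schwarz inequality, we obtain

$$
10n'\ge\sum_i\frac{T_i}{\varphi(x_i)}\ge\sum_{i<j}\sum_{y\in Y'}p_{iy}p_{jy}\ge\frac12\Big(\frac{n'^2}{m}-n'\Big).
$$

Thus $n'\le21m$ and $n\le22m\le88sL$, a contradiction. ∎

Let $\eta_t$ denote the uniform probability density on $\{z\in\mathbb R^d:|z|\le t\}$.

**Lemma B.4 (Simultaneous Displacement).** Let $x\in\Omega^N$ be a contact configuration, and let $t_1,\dots,t_N>0$. Let $y\in(\mathbb R^d)^N$ be random, with $|y_i-x_i|\le t_i$. Assume that, for all $i\ne j$, the law of $y_i$ given $y_j$ has density $O(t_i^{-d})$. Then

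$$
\mathbb E\,G(y)\lesssim\sum_i\Big(W_{t_i}+\min\big\{L_{4t_i},\,|u-\eta_{t_i}*u|\big\}\Big)(x_i).
$$

*Proof.* Since $G(x)=0$, we have the identity

$$
G(y)=\sum_iG_i(y_i)+\sum_{i<j}H_{ij}(y), \tag{B.6}
$$

where
$$H_{ij}(y):=g(y_i-y_j)-g(y_i-x_j)-g(x_i-y_j)+g(x_i-x_j).$$
We repeatedly use that a probability density $O(t^{-d})$ on $\mathbb R^d$ has Coulomb potential $O(1/t)$.

*One-electron terms.* Lemma B.3(1) gives $\mathbb E\,G_i(y_i)\lesssim L_{4t_i}(x_i)$. Since $G_i\ge0$, we also have

$$
\mathbb E\,G_i(y_i)\lesssim\eta_{t_i}*G_i(x_i)=\sum_{j\ne i}(\eta_{t_i}*g-g)(x_i-x_j)+(u-\eta_{t_i}*u)(x_i).
$$

Here $\eta_t*g-g\le Ck_t$. For $d=3$ the left-hand side is nonpositive. For $d=2$, use Taylor's formula when $|z|>2t$ and the potential bound otherwise. By (B.3), the one-electron terms satisfy the claimed estimate.

*Pair terms.* Write $z=x_i-x_j$ and $t=\max\{t_i,t_j\}$. If $|z|\le4t$, the conditional density bound gives
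$$\mathbb E H_{ij}\le C/t+g(z)\lesssim k_t(z).$$
If $|z|>4t$, then $|H_{ij}|\lesssim t^2/|z|^3$. For $d=2$ the latter quantity equals $k_t(z)$. Since $k_t\le k_{t_i}+k_{t_j}$, estimate (B.3) completes the planar case.

For $d=3$, distant pairs require a cancellation. Let $\mathcal R$ be the group of the 48 signed permutation matrices. For $R\in\mathcal R$, put
$$y_i^R=x_i+R(y_i-x_i).$$
Each $y^R$ satisfies the hypotheses of the lemma. Since $G\ge0$ on all of $(\mathbb R^3)^N$,

$$
G(y)\le\sum_{R\in\mathcal R}G(y^R).
$$

Apply (B.6) to every summand. The one-electron terms and the close pairs have already been bounded. For $|z|>4t$ and $|v|\le2t$, Taylor's formula gives

$$
\frac1{48}\sum_{R\in\mathcal R}g(z+Rv)=g(z)+\frac{|v|^2}6\Delta g(z)+O\Big(\frac{t^3}{|z|^4}\Big),
$$

and $\Delta g(z)=0$. Hence $\sum_RH_{ij}(y^R)=O(k_t(z))$, and (B.3) again completes the proof. ∎

## Appendix C. Proofs of the Main Results

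### C.1. The Upper Bound in Theorem 3.1

First suppose that $K\ge C_3N$. Let $t_0=C_2s_0$, which is comparable to $h$. Run Framework 2.1, using in Lemma 2.2 the function

$$
\theta:=W_{t_0}+|u-\eta_{t_0}*u|+\frac SK .
$$

Since $\rho\le\Lambda N$, Lemmas B.1 and B.2 give

$$
\int\theta\,d\rho\lesssim N^{1+3/d}h^2+\frac NK\,N^{1+1/d}\lesssim\varepsilon. \tag{C.1}
$$

By Lemma 2.3, we may apply Lemma B.4 to $x^k$ and $y^k$, with $t_i=t_Q$ when $a(k,i)\in I(Q)$. We claim that the term of each electron $z=x_i^k$ is $O(\theta(z))$.

If $Q$ is not crowded, then $t_Q=t_0$ and the claim is immediate. If $Q$ is crowded, write $t=t_Q$ and note that $Q^*\subset\overline B(z,t)$. The crowding threshold $2^{-d}\kappa Ks_Q^d$ is at least $2$. Lemma B.3(2) and (B.1) therefore give

$$
Kt^{d-1}\lesssim L_{4t}(z)\lesssim Nt^{d-1}+\big(t^{d-1}S(z)\big)^{1/2}.
$$

The implied constants do not depend on $C_3$. Taking $C_3$ large, we absorb the term $Nt^{d-1}$ and obtain $t^{d-1}\lesssim S(z)/K^2$. Summing (B.1) over the scales in $W_t$ now gives

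$$
W_t(z)+L_{4t}(z)\lesssim Nt^{d-1}+\big(t^{d-1}S(z)\big)^{1/2}\lesssim \frac{S(z)}K .
$$

This proves the claim. By (2.4), Lemma 2.2 and (C.1),

$$
\mathbb Ef(P)-E\lesssim\frac1K\sum_{k,i}\theta(x_i^k)\lesssim\varepsilon .
$$

Some realization of $P$ satisfies the same bound.

It remains to treat $N\le K<C_3N$. Order all elements uniformly at random around a circle, and let $P_i$ be the shift by $i-1$ places. This point is feasible, and

$$
\mathbb Ef(P)=\frac{N(N-1)}{2K(K-1)}\sum_{a\ne b}c_{ab}\le\frac{N(N-1)K}{2(K-1)}D(\mu)\le\frac12D(\rho),
$$

where the last step uses $N\le K$. By (B.2), $\mathbb Ef(P)-E\lesssim N^{1+1/d}\lesssim\varepsilon$. ∎

### C.2. The Lower Bound in Theorem 3.1

We improve an arbitrary discrete plan by correlating neighbouring electrons inside their elements.

**Claim.** For all $a,b$, including $a=b$, some coupling of $\mu_a$ and $\mu_b$ has Coulomb cost at most
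$$c_{ab}-\frac{C^{-1}h^2}{(h+|p_a-p_b|)^3}.$$

To prove this, draw $X,X'\sim\mu_a$ and $Z,Z'\sim\mu_b$ independently, and put

$$
T=g(X-Z)+g(X'-Z')-g(X-Z')-g(X'-Z).
$$

Let $\hat Z=Z'$ if $T>0$, and $\hat Z=Z$ otherwise. Exchanging $(X,Z)$ with $(X',Z')$ preserves both $T$ and the joint law. It follows that $\hat Z\sim\mu_b$ and

$$
c_{ab}-\mathbb Eg(X-\hat Z)=\tfrac12\mathbb ET_+=\tfrac14\mathbb E|T|.
$$

Write $X=p_a+h\xi$ and $Z=p_b+h\zeta$, and likewise for the primed variables. The vector $(\xi,\xi',\zeta,\zeta')$ has density at most $\Lambda^4$ on the product $\mathcal B$ of four $d$-dimensional balls of radius $\Lambda$. On $\mathcal B$, the quantity $hT$ is a function $T_v$ determined by the single parameter $v=(p_a-p_b)/h$.

The functions $(1+|v|)^3|T_v|$ depend continuously on $v$ in $L^1(\mathcal B)$. As $|v|\to\infty$ with $v/|v|\to e$, they converge uniformly to
$$\big|(\xi-\xi')\cdot(3ee^{\mathsf T}-I)(\zeta-\zeta')\big|.$$
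Together with these limits, they form a compact subset of $L^1(\mathcal B)$.

Every member of this set is positive almost everywhere. This is clear for the limits. Each $T_v$ is analytic and unbounded on the complement in $\mathbb R^{4d}$ of its poles, and this complement is connected because $d\ge2$.

For a function that is positive almost everywhere, the infimum of its integrals against probability densities bounded by $\Lambda^4$ is positive. This infimum is continuous with respect to the $L^1$ norm. Compactness gives $h\,\mathbb E|T|\gtrsim(1+|v|)^{-3}$, proving the claim.

Now fix a tuple $(a_1,\dots,a_N)$. Divide $[0,1)^d$ into $q^d$ equal boxes, where $q=\lfloor(N/2)^{1/d}\rfloor$. Pair up indices whose points $p_{a_i}$ lie in the image of the same box. At most $q^d\le N/2$ indices remain unpaired. We obtain at least $N/4$ disjoint pairs, each satisfying $h+|p_{a_i}-p_{a_j}|\lesssim N^{-1/d}$.

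In $\mu_{a_1}\otimes\cdots\otimes\mu_{a_N}$, replace the law of each of these pairs by the coupling from the claim. Keep different pairs and the unpaired electrons independent. All one-electron marginals and all other pair interactions are unchanged, and the energy falls by at least $C^{-1}N^{1+3/d}h^2$.

Doing this in every component of an optimal mixture for the linear program yields $E\le E_K^{\rm LP}-C^{-1}\varepsilon$. ∎

### C.3. Proof of Corollary 3.2

The elementwise average $\bar\rho$ satisfies Assumption 1.1 with the same mesh. Let $\bar E$ and $\bar u$ be its energy and potential. Theorem 3.1 gives $|\bar E_K-\bar E|\lesssim\varepsilon$, and duality gives

$$
\int u\,d(\bar\rho-\rho)\le\bar E-E\le\int\bar u\,d(\bar\rho-\rho).
$$

Apply Lemma B.2 with $t=1$ and a fixed smooth $\eta$. Since $|\nabla(\eta*u)|\lesssim N$, we obtain $\|\nabla u\|_{L^1(U)}\lesssim N^{3/d}$ on a ball $U$ containing the $\Lambda$-neighbourhood of $\Omega$. If $u_a$ is the Lebesgue mean of $u$ on $e_a$, then

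$$
\sum_a\int_{e_a}|u-u_a|\lesssim h^{-d}\int_{|v|\le\Lambda h}\int_\Omega|u(z+v)-u(z)|\,dz\,dv\lesssim N^{3/d}h .
$$

The same holds for $\bar u$. The function $\bar\rho-\rho$ has zero mean on each element and is $O(Nh\operatorname{Lip}\mu)$. Hence $|\bar E-E|\lesssim\varepsilon\operatorname{Lip}\mu$. ∎

### C.4. Proof of Theorem 3.3

By (2.1), $\int G\,d\pi=\delta$. Put $\tilde k(z)=h^d/(h+|z|)^{d+1}$.

*Step 1: close pairs in an arbitrary configuration.* Fix $y$ and $s>0$. Let $n_i$ be the number of other electrons within distance $s/2$ of $y_i$, and put $I=\{i:n_i>4sL_s(y_i)\}$. Move the electrons in $I$ independently to uniform points of $\partial B(y_i,s)$.

By Newton's theorem, a pair at distance $r$ with an index in $I$ then has mean interaction at most $\min\{1/r,1/s\}$. Since $G\ge0$,

$$
G(y)\ge\sum_{i\in I}\Big(\frac{n_i}{2s}-L_s(y_i)\Big)\ge\sum_{i\in I}\frac{n_i}{4s}.
$$

For $i\notin I$ we have $n_i/s\le4L_s^*(y_i)$, because $n_i\ge1$ forces $sL_s(y_i)\ge1/4$. Multiply by $(h/s)^d$ and sum over $s=2h,4h,\dots$ to obtain

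$$
\sum_{i\ne j}\tilde k(y_i-y_j)\lesssim G(y)+\sum_iW_h(y_i). \tag{C.2}
$$

*Step 2: smoothing.* Let $\eta$ be a standard radial mollifier on $\mathbb R^d$ of radius $h$. Put $\tilde g=g*\eta*\eta$ and $\tilde u=u*\eta$. Smoothing $G$ in every variable gives

$$
\tilde G(y):=\sum_{i<j}\tilde g(y_i-y_j)-\sum_i\tilde u(y_i)\ge0.
$$

We have $|\nabla^m\tilde g(z)|\lesssim(h+|z|)^{-1-m}$ for $m\le3$. Newton's theorem for $d=3$, and Taylor's formula for $d=2$, also give

$$
\tilde g-g\le C\tilde k,\qquad \big|\mathbf 1_{\{|z|>h\}}\nabla g-\nabla\tilde g\big|\lesssim\tilde k/h. \tag{C.3}
$$

Set $b=\tilde k*\nu$ if $d=3$, and $b(z)=|\nabla^2u|(B(z,2h)\cap\mathbb R^2)$ if $d=2$. Lemmas A.1 and B.2 show that $\int b\,d\rho\lesssim\varepsilon$. Define

$$
\Phi(y):=\sum_{i\ne j}\tilde k(y_i-y_j)+\sum_ib(y_i).
$$

By (C.2), (C.3) and Lemma B.2,

$$
\int(\tilde G+\Phi)\,d\pi\lesssim\delta+\varepsilon. \tag{C.4}
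$$

*Step 3: the gradient bound.* For displacements with $|\xi_i|\le h$, Taylor's formula gives

$$
0\le\tilde G(y+\xi)=\tilde G(y)+\nabla\tilde G(y)\cdot\xi+q(\xi)+O(\Phi(y)). \tag{C.5}
$$

For $d=2$ we may take $q=0$, since the second-order remainder is already $O(\Phi)$.

For $d=3$, take $q(\xi)=\frac12\nabla^2\tilde G(y)[\xi,\xi]$. Both $\tilde g$ and $g*\eta$ have third derivatives $O(h^{-3}\tilde k)$ and Laplacians $O(h^{-2}\tilde k)$. The first bound justifies (C.5). The second gives
$$\sum_{R\in\mathcal R}q(R\xi)=O(\Phi),$$
where the group $\mathcal R$ from Lemma B.4 acts on all displacements simultaneously.

Adding (C.5) for $\xi$ and $-\xi$ shows that $q(\xi)\ge-\tilde G-C\Phi$ for every admissible $\xi$. Applying this to $R\xi$ for $R\ne I$ in the preceding sum yields $q(\xi)\le C(\tilde G+\Phi)$.

In either dimension, choose $\xi_i$ of length $h$ opposite to $\nabla_i\tilde G(y)$ in (C.5). We obtain

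$$
h\sum_i|\nabla_i\tilde G(y)|\lesssim\tilde G(y)+\Phi(y).
$$

Together with (C.3), this gives

$$
\sum_i|F_i(y)-\nabla u(y_i)|\lesssim\frac{\tilde G(y)+\Phi(y)}h+\sum_i|\nabla(u-\tilde u)(y_i)|.
$$

Integrate against $\pi$ and apply (C.4) and Lemma B.2 to obtain the first assertion. The second follows from Theorem 3.1. ∎
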